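# Multiset Ordering Constraints: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Frisch, Hnich, Kiziltan, Miguel and Walsh showed that generalised arc-consistency can be enforced on a multiset ordering constraint between disjoint, non-repeating vectors in $O(n+m+d)$ time. Here $n$ and $m$ are the lengths of the vectors and $d$ is the range of their values. We give a short, self-contained proof. The constraint is written as a bound on a sum of costs, and one inequality then decides support for the values of both vectors. This replaces an analysis of ten pruning cases. The proof gives a five-line algorithm. It also verifies the original algorithm GACMSO, subject to small corrections to its conference pseudo-code.

## 1 Introduction

A global constraint is useful only if it can be propagated quickly and correctly. The multiset ordering constraint compares the values of two vectors of variables while ignoring their positions. For example, if the periods of a timetable are interchangeable, we can break symmetry by ordering the multisets of values used in successive periods. The constraint also serves in the search for leximin optimal solutions [Bouveret and Lemaître, 2007].

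Frisch *et al.* [2003] introduced the constraint together with an algorithm, GACMSO. Their main result is that, for disjoint and non-repeating vectors, it enforces generalised arc-consistency in time linear in the number of variables and the range of values. The algorithm uses two pointers and two flags to distinguish six pruning cases for one vector and four for the other. The conference paper defers the proofs. They are published in [Frisch *et al.*, 2009], for an algorithm which again uses two pointers and two flags.

Our aim is to prove the result without this case analysis. We keep the occurrence vectors and the first pointer of Frisch *et al.* The new step is to replace the second pointer and both flags by one threshold, defined directly by the inequality that has to be tested. Soundness and completeness, for both vectors, then follow from a single equivalence. Section 3 gives the whole proof, and Section 4 transfers it to the corrected GACMSO.

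## 2 Formal Background

Let $\vec x=\langle x_0,\ldots,x_{n-1}\rangle$ and $\vec y=\langle y_0,\ldots,y_{m-1}\rangle$ be vectors of variables. We assume throughout that they are *disjoint and non-repeating*, that is, all $n+m$ variables are distinct. Domains are finite non-empty sets of integers and may have holes. Let $l$ and $u$ be the least and greatest values in any domain, and let $d=u-l$. We write $\mathit{floor}(\vec x)$ for the vector of minimums $\min(x_i)$, and $\mathit{ceil}(\vec y)$ for the vector of maximums $\max(y_j)$. As usual, reading or tightening a bound counts as one step.

The multiset ordering [Dershowitz and Manna, 1979] on finite multisets of integers is given by three rules.

- The empty multiset precedes all others.
- Multisets with different maximums are ordered by their maximums.
- Multisets with the same maximum are compared after deleting one copy of it from each.

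We write $<_m$ for this ordering and $\le_m$ when equality is allowed. The constraint $\vec x\le_m\vec y$ applies it to the multisets of assigned values. A value of a variable has *support* if some solution of the constraint uses it. The constraint is *generalised arc-consistent* (GAC) if every value of every variable has support.

We compute with integer vectors indexed from $u$ down to $l$. On these, $\le$ always denotes the lexicographic ordering. Thus $w>0$ iff the leading (highest-indexed) non-zero entry of $w$ exists and is positive, and $w\le w'$ iff $w'-w\ge0$. A sum of positive vectors is positive, so inequalities can be added and rearranged as they can for numbers.

Let $e_v$ be the unit vector at index $v$, so that $e_l<\cdots<e_u$. The *occurrence vector* of a multiset $M$ is $\mathit{occ}(M)=\sum_{v\in M}e_v$, counting repetitions. Finally, let $\mathit{top}(w)$ be the index of the leading non-zero entry of $w$ if $w>0$, and $l$ otherwise. Then

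$$\mathit{top}(w)<\mathit{top}(w')\quad\Longrightarrow\quad w<w'.\tag{1}$$

Indeed, the hypothesis forces $w'>0$, and either $w\le0$ or $w$ is zero at and above the index $\mathit{top}(w')$.

## 3 GAC algorithm for multiset ordering

### 3.1 Background

We need three lemmas. The first is known [Kiziltan and Walsh, 2002; Frisch *et al.*, 2003], and we include a proof.

**Lemma 1** *For multisets $M$ and $N$ of values in $[l,u]$, $M\le_m N$ iff $\mathit{occ}(M)\le\mathit{occ}(N)$.*

**Proof:** Deleting one copy of a common maximum from each multiset affects neither side, so assume there is no common maximum. If both multisets are empty, both sides hold. Otherwise the largest value present occurs in just one of them, and each side holds iff that one is $N$. QED.

The second lemma is the familiar slack argument for a linear inequality (see, for example, [Harvey and Schimpf, 2002]). It is an additive form of Lemma 1 of Frisch *et al.* [2003]. Define the *slack*

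$$s=\mathit{occ}(\mathit{ceil}(\vec y))-\mathit{occ}(\mathit{floor}(\vec x)).$$

Let the *cost* of $x_i=v$ be $e_v-e_{\min(x_i)}$, and the cost of $y_j=v$ be $e_{\max(y_j)}-e_v$.

**Lemma 2** *For disjoint and non-repeating vectors, $\vec x\le_m\vec y$ is satisfiable iff $s\ge0$, and a value has support iff its cost is at most $s$.*

**Proof:** Under any assignment, $\mathit{occ}(\vec y)-\mathit{occ}(\vec x)$ equals $s$ minus the total cost. By Lemma 1, the solutions are the assignments of total cost at most $s$. Costs are non-negative, every variable has a value of cost $0$, and the variables can be assigned independently. So the least total cost is $0$, and the least total cost of an assignment using a given value is the cost of that value. QED.

Every non-zero cost, in either vector, has the form $e_b-e_a$ with $a<b$. The third lemma compares all such costs with the slack at once.

**Lemma 3** *Suppose $s\ge0$. Let $\alpha=\mathit{top}(s)$ and $r=e_\alpha-s$, and let $\theta$ be the least index with $e_\theta\ge r$. Then $\theta\le\alpha$, and for $l\le a<b\le u$,*

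$$e_b-e_a\le s\quad\Longleftrightarrow\quad b<\alpha\ \text{ or }\ (b=\alpha\text{ and }a\ge\theta).\tag{2}$$

**Proof:** As $e_\alpha\ge r$, the index $\theta$ exists and is at most $\alpha$. Since $\mathit{top}(e_b-e_a)=b$, (1) decides the comparison when $b\ne\alpha$. When $b=\alpha$, the inequality rearranges to $e_a\ge r$, which says that $a\ge\theta$. QED.

### 3.2 A worked example

We take the example of Frisch *et al.* [2003]:

$$\begin{aligned}
\vec x&=\langle\{5\},\{4,5\},\{3,4,5\},\{2,4\},\{1\},\{1\}\rangle\\
\vec y&=\langle\{4,5\},\{4\},\{1,2,3,4\},\{2,3\},\{1\},\{0\}\rangle
\end{aligned}$$

With indices from 5 down to 0, the slack is $s=\langle0,1,0,-1,-1,1\rangle$. Hence $\alpha=4$ and $r=\langle0,0,0,1,1,-1\rangle$. As $e_2<r\le e_3$, we have $\theta=3$.

By (2), a non-zero cost $e_b-e_a$ is too large exactly when $b=5$, or when $b=4$ and $a<3$. The first condition removes 5 from $x_1$ and $x_2$, and 4 from $y_0$. The second removes 4 from $x_3$, and 1 and 2 from $y_2$. This leaves

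$$\begin{aligned}
\vec x&=\langle\{5\},\{4\},\{3,4\},\{2\},\{1\},\{1\}\rangle\\
\vec y&=\langle\{5\},\{4\},\{3,4\},\{2,3\},\{1\},\{0\}\rangle
\end{aligned}$$

### 3.3 Algorithm details

The algorithm computes $\alpha$ and $\theta$. It then solves (2) for $b$ to bound each $x_i$, and for $a$ to bound each $y_j$.

**Procedure Threshold()**

1. $s:=\mathit{occ}(\mathit{ceil}(\vec y))-\mathit{occ}(\mathit{floor}(\vec x))$; **IF** $s<0$ **FAIL**
2. $\alpha:=\mathit{top}(s)$; $r:=e_\alpha-s$
3. $\theta:=\mathit{top}(r)$; **IF** $e_\theta<r$ **THEN** $\theta:=\theta+1$
4. **FOR** each $x_i$, with $a=\min(x_i)$: **IF** $a<\theta$ impose $x_i<\alpha$ **ELSE** impose $x_i\le\max(a,\alpha)$
5. **FOR** each $y_j$, with $b=\max(y_j)$: **IF** $b>\alpha$ impose $y_j\ge b$; **IF** $b=\alpha$ impose $y_j\ge\theta$

Line 3 finds the $\theta$ of Lemma 3. Indeed, $\mathit{top}(e_v)=v$, so (1) gives $e_v<r$ for $v<\mathit{top}(r)$ and $e_v>r$ for $v>\mathit{top}(r)$. Only $v=\mathit{top}(r)$ needs testing.

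### 3.4 Theoretical properties

**Theorem 1** *Threshold runs in $O(n+m+d)$ time.*

**Proof:** Building $s$ takes $O(n+m+d)$ steps. The rest of lines 1–3 is a fixed number of passes over vectors of length $d+1$. Lines 4 and 5 take constant time per variable. QED.

**Theorem 2** *Let $\vec x$ and $\vec y$ be disjoint and non-repeating. Threshold fails iff $\vec x\le_m\vec y$ is unsatisfiable. Otherwise it removes exactly the values without support, and leaves the constraint GAC.*

**Proof:** The claim about failure is part of Lemma 2, so suppose $s\ge0$. The values of cost $0$, namely $\min(x_i)$ and $\max(y_j)$, have support. As $\theta\le\alpha$, lines 4 and 5 keep them.

Line 4 keeps a value $b>a=\min(x_i)$ iff the right-hand side of (2) holds. Line 5 keeps a value $a<b=\max(y_j)$ under the same condition. By Lemmas 2 and 3, the values kept are therefore exactly those with support. In particular no solution is lost, so these values still have support after pruning. QED.

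The two variants described by Frisch *et al.* need no separate analysis.

For the strict constraint $\vec x<_m\vec y$, append to $\vec x$ a new variable with domain $\{l-1\}$. This appends a last entry $-1$ to $\mathit{occ}(\vec y)-\mathit{occ}(\vec x)$. The longer vector is non-negative iff the original is positive, so Theorems 1 and 2 carry over.

For large $d$, store each vector as a sorted list of its non-zero entries. After sorting $\mathit{floor}(\vec x)$ and $\mathit{ceil}(\vec y)$, every line takes $O(n+m)$ steps. The total is then $O(n\log n+m\log m)$.

## 4 Alternative approaches

### 4.1 Pointers and flags

We now show that the second pointer and the flags of GACMSO just encode $\theta$. We first restate that algorithm in terms of $s$. Line numbers and corrections refer only to the listing in [Frisch *et al.*, 2003], and we make no claim about the listing in the journal version.

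GACMSO fails if $s<0$. If $s=0$, it fixes each $x_i$ at its minimum and each $y_j$ at its maximum. If $s>0$, one downward scan finds $\alpha=\mathit{top}(s)$ and the following:

- $\beta$, the largest index with $s_\beta<0$. If there is none, $\beta=-\infty$ and both flags are false.
- The flag $\gamma$, true iff $s$ is zero strictly between $\alpha$ and $\beta$.
- The flag $\delta$, true iff the part of $s$ below $\beta$ is lexicographically negative.

Let $P$ stand for "$s_\alpha=1$ and $\gamma$". When $P$ holds, let $Q$ stand for "$s_\beta<-1$ or $\delta$". A variable with minimum $a$ and maximum $b>a$ is pruned as follows.

| Lines | Condition | Pruning |
|---|---|---|
| C4 | $a\ge\alpha$ | $x_i=a$ |
| C5 | $\beta<a<\alpha\le b$ | $x_i\le\alpha$ |
| C6–9 | $a=\beta$, $b\ge\alpha$ | $x_i<\alpha$ if $P$ and $Q$, else $x_i\le\alpha$ |
| C10–13 | $a<\beta$, $b\ge\alpha$ | $x_i<\alpha$ if $P$, else $x_i\le\alpha$ |
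| D4 | $b>\alpha$ | $y_j=b$ |
| D5–10 | $b=\alpha$, $a\le\beta$, $P$ | $y_j>\beta$ if $Q$, else $y_j\ge\beta$ |

The table makes two corrections to the listing. The first concerns the nesting of ELSE branches: C9 and C13 apply whenever the stronger pruning in their row does not, and D10 belongs to the test in D7. The second concerns C8, which is printed with "$s_\beta=-1$ and $\delta$" in place of $Q$. As printed, it does not enforce GAC. For $\vec x=\langle\{1,2\},\{1\}\rangle$ and $\vec y=\langle\{2\},\{0\}\rangle$, we have $s=\langle1,-2,1\rangle$, and the unsupported value $x_0=2$ survives.

**Theorem 3** *For disjoint and non-repeating vectors, GACMSO with these corrections has the same effect as Threshold. It therefore fails if $\vec x\le_m\vec y$ is unsatisfiable and enforces GAC otherwise. It runs in $O(n+m+d)$ time.*

**Proof:** Both algorithms fail iff $s<0$. If $s=0$, Threshold has $\alpha=\theta=l$ and fixes the variables as GACMSO does.

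Let $s>0$. The vector $r$ is zero above $\alpha$, has $r_\alpha=1-s_\alpha\le0$, and equals $-s$ below $\alpha$. So $r>0$ iff $P$ holds. In that case $\mathit{top}(r)=\beta$, and $r>e_\beta$ iff $Q$ holds. Line 3 thus gives

$$\theta=\begin{cases}l&\text{if not }P,\\ \beta&\text{if }P\text{ and not }Q,\\ \beta+1&\text{if }P\text{ and }Q.\end{cases}$$

Substituting this into line 4 gives the first four rows of the table, and substituting it into line 5 gives the last two. A variable not covered by the table is fixed, or has $b<\alpha$, or is a $y_j$ with $b=\alpha$ and $a\ge\theta$. Threshold leaves all of these unchanged.

Finally, GACMSO builds two occurrence vectors, scans them once, and spends constant time on each variable. QED.

### 4.2 Arithmetic constraint

The idea of treating multiset ordering as an inequality between sums is not new. Frisch *et al.* [2003] credit Barbara Smith with an encoding that gives the value $v$ the weight $n^v$, and they relate it to a transformation of Schiex *et al.* [1995]. It is also well known that reasoning about bounds suffices for GAC on monotonic constraints such as this one [Zhang and Yap, 2000; Choi *et al.*, 2004].

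That encoding does not by itself give the linear time bound, since its weights have about $d\log n$ bits. Our weights $e_v$ are also long, and applying Lemma 2 directly would cost $O(d)$ per test. Lemma 3 closes this gap: once $\alpha$ and $\theta$ are known, each test involves only comparisons of domain values.

## 5 Conclusions

We have given a short proof that GAC on a multiset ordering constraint between disjoint, non-repeating vectors can be enforced in $O(n+m+d)$ time. A value has support iff its cost fits within the slack, and two indices determine which costs fit. The same argument covers the strict ordering, large domains, and the corrected form of GACMSO.

## References

[Bouveret and Lemaître, 2007] S. Bouveret and M. Lemaître. New constraint programming approaches for the computation of leximin-optimal solutions in constraint networks. In *Proc. of IJCAI'07*, 2007.

[Choi *et al.*, 2004] C.W. Choi, W. Harvey, J.H.M. Lee, and P.J. Stuckey. Finite domain bounds consistency revisited. arXiv:cs/0412021, 2004.

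[Dershowitz and Manna, 1979] N. Dershowitz and Z. Manna. Proving termination with multiset orderings. *Communications of the ACM*, 22(8):465–476, 1979.

[Frisch *et al.*, 2003] A. Frisch, B. Hnich, Z. Kiziltan, I. Miguel, and T. Walsh. Multiset ordering constraints. In *Proc. of IJCAI'03*, 2003. arXiv:0905.3769.

[Frisch *et al.*, 2009] A. Frisch, B. Hnich, Z. Kiziltan, I. Miguel, and T. Walsh. Filtering algorithms for the multiset ordering constraint. *Artificial Intelligence*, 173:299–328, 2009. arXiv:0903.0460.

[Harvey and Schimpf, 2002] W. Harvey and J. Schimpf. Bounds consistency techniques for long linear constraints. In *Proc. of TRICS*, pp 39–46, 2002.

[Kiziltan and Walsh, 2002] Z. Kiziltan and T. Walsh. Constraint programming with multisets. In *Proc. of SymCon-02*, 2002.

[Schiex *et al.*, 1995] T. Schiex, H. Fargier, and G. Verfaillie. Valued constraint satisfaction problems: hard and easy problems. In *Proc. of IJCAI'95*, pp 631–637, 1995.

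[Zhang and Yap, 2000] Y. Zhang and R.H.C. Yap. Arc consistency on $n$-ary monotonic and linear constraints. In *Proc. of CP-2000*, pp 470–483, 2000.
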